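# Timelines with Durations: Tight Approximation Thresholds for Event Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to select the events of a timeline when every event occupies an interval and at most $n$ events may be stacked at any point. For weighted coverage objectives and arbitrary intervals we give a polynomial-time $(1/2-\varepsilon)$-approximation. We prove that for $n=1$ it is NP-hard to achieve $1/2+\varepsilon$. The best published ratio for this case was $1/4$. We also determine how the threshold grows with the height of the display. For monotone submodular objectives and fixed $n$ it is $1-1/\mathrm e-\Theta(\log n/n)$. Both hardness results hold for explicit coverage functions on nested intervals.

## 1. Introduction

A timeline must summarize hundreds of candidate events on a small screen. Althoff et al. [1] model this task as maximizing a weighted coverage function, which rewards relevant and diverse events, subject to a layout constraint. Their events are boxes of equal width, stacked at most $n$ high. They show that this constraint is a 2-system, so the greedy algorithm achieves ratio $1/3$.

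They leave events with durations to future work, and durations change the problem. A presidency may block dozens of short events, so the constraint is not a $p$-system for any constant $p$, and greedy selection can be arbitrarily bad. For $n=1$ the problem becomes submodular maximization over the independent sets of an interval graph. There the best published ratio is $1/4$ [8, 13], and the known hardness is the $1-1/\mathrm e$ of maximum coverage [11].

**Present work.** We determine how well such timelines can be computed. Our algorithms have two steps. First, we cut the time axis into a tree of cells that is adapted to a fractional solution (Section 2). Second, we select events cell by cell, while deliberately leaving space for the cells below (Section 3). We then show that the resulting losses are unavoidable (Section 4).

Our contributions are:

1. A $(1/2-\varepsilon)$-approximation for coverage objectives, for arbitrary intervals and every $n$ (Theorem 3.3), and matching NP-hardness for $n=1$ (Theorem 4.2).
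2. A $(1-1/\mathrm e-O(\log n/n))$-approximation for all monotone submodular objectives (Theorem 3.5), and NP-hardness with the same order of loss (Theorem 4.3).

The algorithms are randomized and their guarantees hold in expectation. They are therefore tight unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

## 2. Event Decomposition

In this section we state the problem and build the tree of cells that both algorithms use.

### 2.1 Timeline Optimization Problem

Let $E$ be a set of $N$ *events*, each an interval. Two events *overlap* if they share a point. A *row* is a set of pairwise non-overlapping events. A *timeline* is a set of events in which no point lies in more than $n$ events. Equivalently, it is a union of $n$ rows.

We maximize $f(S)$ over timelines $S$ and call the optimum OPT. The function $f$ is monotone and submodular, has $f(\emptyset)=0$, and is given by a value oracle. We write $f(A\mid B)=f(A\cup B)-f(B)$.

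In a *coverage* function, each event *mentions* some topics from an explicit list, topics have nonnegative weights, and $f(S)$ is the weight of the topics mentioned by $S$. The relevance function of [1] has this form.

Without changing which events overlap, we assume that the $2N$ endpoints are $\frac12,\frac32,\dots,2N-\frac12$. A *span* is a subinterval of $[0,2N]$ with distinct integer ends. No event is inside a span of unit length. An event *enters* a span if exactly one of its endpoints lies in the span.

For a span $I$ and a set $X$ of integers in $I$, let $E(I,X)$ be the set of events inside $I$ that contain a point of $X$. A *configuration* for $(I,X)$ is a row $C\subseteq E(I,X)$. It has at most $|X|$ events.

### 2.2 Cell Generation

A *fractional row* is a vector $x\ge0$ with $\sum_{e\ni q}x_e\le1$ at every point $q$. We call $x_e$ the *mass* of $e$, and define

$$p(I)=1-\sum_{e\supset I}x_e .$$

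An event that enters $I$ contains one of the two ends of $I$. So the events entering $I$ have total mass at most $2p(I)$.

**Lemma 2.1.** *Fix an integer $K\ge2$ and let $k=(4K)^K$. Given a fractional row, a polynomial-time procedure deletes each event with probability $1/K$, keeps the rest, and builds a tree of spans called cells. The root is $[0,2N]$, and the children of a cell are proper subspans with disjoint interiors. Each cell $I$ has a set $X_I$ of at most $k$ integers. With $E_I=E(I,X_I)$:*

*(a) The kept events inside $I$ are partitioned into $E_I$ and the sets of kept events inside the children of $I$.*

*(b) The kept events entering any one child of $I$ have mass at most $p(I)/K$.*

*Proof.* We build partitions $\Pi_0,\Pi_1,\dots$ of $[0,2N]$, starting from the trivial one. To obtain $\Pi_{g+1}$, split each non-unit span $J\in\Pi_g$ as follows. Sweep its unit spans from left to right, adding up the mass of the events that enter $J$ and have an endpoint there. Whenever the sum exceeds $p(J)/K$, make the current unit span a piece of its own and reset the sum. If this never happens, cut $J$ anywhere in two. This gives between $2$ and $4K$ pieces. Each non-unit piece holds endpoints of entering events of mass at most $p(J)/K$.

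The *layer* of an event is the least $g$ for which it is not inside a span of $\Pi_g$. Choose $a\in\{1,\dots,K\}$ uniformly and delete the layers congruent to $a$ modulo $K$. The cells are the non-unit spans of $\Pi_0,\Pi_a,\Pi_{a+K},\dots$. If the children of $I$ come from $\Pi_{g}$, let $X_I$ consist of the ends of the spans of $\Pi_{g-1}$ within $I$. This gives (a).

A kept event that enters a child $J\in\Pi_g$ has layer at most $g-1$, because layer $g$ is deleted. So it enters the span $J'\in\Pi_{g-1}$ that contains $J$. Such events have mass at most $p(J')/K\le p(I)/K$, which is (b). ∎

## 3. Event Selection

We first select a single row for a coverage function. Section 3.1 gives the relaxation, Section 3.2 the rounding, and Section 3.3 the guarantee. Section 3.4 treats many rows and general objectives.

### 3.1 Linear Relaxation

Let $\eta>0$ be a small constant, let $K=\lceil\eta^{-3}\rceil$, and let $k=(4K)^K$.

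A *profile* is a pair $b=(x,z)$. Here $x$ is a fractional row, and $z_{ej}\in[0,x_e]$ is the credit that event $e$ receives for topic $j$. We require $\sum_e z_{ej}\le1$, and $z_{ej}=0$ unless $e$ mentions $j$. The restriction $b|_I$ sets to zero all coordinates of events that are not inside $I$.

Let $\mathcal K_0$ be the set of profiles. For $t\ge1$, let $\mathcal K_t$ consist of those $b\in\mathcal K_{t-1}$ that have, for every $(I,X)$ with $|X|\le k$, a decomposition over configurations

$$b|_I=\sum_C\pi_C\,b^C,\qquad \pi_C\ge0,\qquad\sum_C\pi_C\le p(I).\tag{1}$$

In (1), $b^C=(x^C,z^C)$ lies in $\mathcal K_{t-1}$, and $x^C$ agrees on $E(I,X)$ with the indicator of $C$.

These conditions are linear in the variables $\pi_C$ and $\pi_Cb^C$. So for fixed $t$ and $k$, the set $\mathcal K_t$ is convex and is described by a linear program of polynomial size.

Every 0/1 profile lies in every $\mathcal K_t$. This follows by induction, since its restriction to $I$ is a 0/1 profile and vanishes if $p(I)=0$. Hence the maximum weighted credit over $\mathcal K_t$ is at least the value of the best row.

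### 3.2 Optimization Algorithm

Take $b\in\mathcal K_t$ with $t\ge1$, and apply Lemma 2.1 to $x$. Define $P(I)$ like $p(I)$ but counting only kept events, so that $P(I)\ge p(I)$. In (1) for $(I,X_I)$, raise the total weight to $P(I)$ by mixing the zero profile into the term $C=\emptyset$. Dividing by $P(I)$ gives a distribution $\pi_I$ on configurations with

$$\bar b_I:=b|_I/P(I)=\mathbb E_{C\sim\pi_I}\,b^C\in\mathcal K_{t-1}.\tag{2}$$

If $P(I)=0$, then $b|_I=0$ and we put $\bar b_I=0$.

**Algorithm 1.** Sample$(b,t)$

1. If $t=0$, draw each event independently with probability $x_e/4$. Return the drawn events whose left endpoint lies in no other drawn event.
2. Otherwise apply Lemma 2.1 and return Fill$([0,2N])$.

Fill$(I)$

1. Toss a coin that shows heads with probability $h=\ln2$. On heads draw $C\sim\pi_I$. On tails let $C=\emptyset$.
2. For each child $J$ independently, let $d_J=1-P(J)/P(I)$.
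   - If $d_J\le\eta$, call $J$ *light* and let $S_J=$ Fill$(J)$.
   - Otherwise call $J$ *heavy*. Let $b'=(1-d_J)\bar b_J+d_Jb^C$ on heads and $b'=\bar b_J$ on tails. Let $S_J$ be the events of Sample$(b',t-1)$ that are inside $J$.
3. Return $C$ together with all events of the sets $S_J$ that do not overlap $C$.

The output is a row. Each call to Sample builds $O(N)$ cells, so the running time is polynomial for fixed $t$ and $k$.

The term $d_Jb^C$ implements an exchange. A drawn configuration blocks credit that other configurations would have collected. In return, the cells below it lean toward the solution that accompanies this particular configuration.

### 3.3 Approximation Guarantee

We say that level $t$ has *rate* $T$ if, for every $b\in\mathcal K_t$, every topic $j$ and every $A\subseteq E$, the output $S$ of Sample$(b,t)$ satisfies

$$\Pr[S\cap A=\emptyset]\le\exp\Big(-T\sum_{e\in A}z_{ej}\Big).$$

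**Lemma 3.1.** *Level $0$ has rate $1/8$.*

*Proof.* Flag each drawn $e\in A$ independently with probability $z_{ej}/x_e$. By a union bound, $e$ is returned and is the only flagged event with probability at least $\frac{z_{ej}}4(1-\frac14-\frac14)$. These outcomes are disjoint, so $\Pr[S\cap A=\emptyset]\le1-\frac18\sum_{e\in A}z_{ej}$. ∎

**Lemma 3.2.** *Let $\eta$ be sufficiently small in terms of $\varepsilon>0$. Suppose level $t-1$ has rate $T'\ge1/8$, and $T=(1+\eta^2)T'\le\ln2-\varepsilon$. Then level $t$ has rate $T-3/K$.*

*Proof Sketch.* Section 8.1 has the full proof. Let $\kappa$ be the expected credit that a configuration blocks. The exchange restores this credit on average, with variance at most $\kappa$. So heads raises the relative failure probability by at most $(\mathrm e^T-1-T)\kappa$, while tails lowers it by $T\kappa$. The two effects balance at $T=\ln2$. ∎

**Theorem 3.3.** *For every fixed $\varepsilon>0$, timeline selection with a coverage objective has a randomized polynomial-time $(1/2-\varepsilon)$-approximation, for arbitrary intervals and every $n$.*

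*Proof.* We may assume $n\le N$. Placing $n$ copies of the time axis side by side then reduces the problem to $n=1$.

Each use of Lemma 3.2 raises the rate by at least $\eta^2/8-3\eta^3\ge\eta^2/16$. So some level $t\le16/\eta^2$ has a rate $T\ge\ln2-2\varepsilon$. Maximize the weighted credit over $\mathcal K_t$ and run Sample. A topic with total credit $s\le1$ is mentioned with probability at least

$$1-\mathrm e^{-Ts}\ge(1-\mathrm e^{-T})s\ge(1/2-2\varepsilon)s .$$

Rescaling $\varepsilon$ completes the proof. ∎

### 3.4 Stacking Many Rows

Now let $f$ be any monotone submodular function. Put $\alpha=n+2+\ln(1+n)$ and use Lemma 2.1 with $K=\lceil\alpha\rceil^2$. Let $O=O_1\cup\dots\cup O_n$ be an optimal timeline, split into rows. We show how to find one row worth almost a $1/n$ share of $O$.

**Lemma 3.4.** *Let $g=f(\cdot\mid S_0)$ for some $S_0\subseteq E$. For fixed $n$, we can find in polynomial time a random row $S$ with $(\alpha+2)\,\mathbb E g(S)\ge g(O)-2\,\mathrm{OPT}/K$.*

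*Proof.* Let $\mathcal Q$ be the polytope of pairs $(x,\pi)$ in which $x$ is a fractional row, $\pi\ge0$, and for all $(I,X)$ with $|X|\le k$,

$$\sum_C\pi_{I,X,C}\le p(I),\qquad\sum_{C\ni e}\pi_{I,X,C}=x_e\quad(e\in E(I,X)).$$

Each row $O_i$ gives a point of $\mathcal Q$, with $\pi_{I,X,C}=1$ exactly when $C=O_i\cap E(I,X)\neq\emptyset$. Let $(x^*,\pi^*)$ be the average of these $n$ points.

*Rounding a point of $\mathcal Q$.* Define

$$r(p)=\frac{2+np+\ln(1+np)}{\alpha}.$$

On $[0,1]$ this function is increasing and concave, with $r(0)=2/\alpha$ and $r(1)=1$. Hence $p\,r'(p)\le r(p)$. Also

$$1+\frac{nr}{r'}=1+\alpha r-\frac{\alpha r}{2+np}\le\alpha r.\tag{3}$$

Write $r_I=r(p(I))$ and $r'_I=r'(p(I))$. Every cell independently draws a configuration $R_I$. It equals $C\ne\emptyset$ with probability $\pi_{I,X_I,C}\,r'_I/r_I$ and is empty otherwise.

From the root downward, call a cell *live* if no event drawn at a live proper ancestor contains it. Call it *clean* if no such event meets it. Clean cells are live, so the union $S$ of the $R_I$ over clean cells is a row.

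Let $\lambda_Ir_I$ be the probability that $I$ is live. We claim that $\lambda$, which is $1$ at the root, never decreases down the tree. Suppose this holds down to $I$, and let $J$ be a child of $I$. Since $r'$ does not decrease down the tree either, an event $e$ belonging to $I$ or to an ancestor is drawn at a live cell with probability at most $\lambda_Ir'_Ix_e$. If $I$ is live and $J$ is not, one of these events contains $J$ but not $I$. So, by concavity,

$$\Pr[J\text{ live}]\ge\lambda_I\big(r_I-r'_I\,(p(I)-p(J))\big)\ge\lambda_Ir_J .$$

This proves the claim. Lemma 2.1(b) then gives

$$\Pr[J\text{ clean}]\ge\lambda_I\big(r_J-r'_I\,p(I)/K\big)\ge r_J-1/K\ge(1-1/\alpha)\,r_J .$$

*The value of the row.* Order the cells so that descendants precede ancestors. Let $R_{<I}$ be the union of the configurations before $I$, and let $R$ be the union of all of them. Put $w_I=\mathbb E\,g(R_I\mid R_{<I})$. Whether $I$ is clean depends only on its proper ancestors, so it is independent of $(R_I,R_{<I})$. Submodularity gives $\mathbb Eg(S)\ge(1-1/\alpha)\sum_Ir_Iw_I$.

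Define the random linear function

$$\ell(\pi')=\sum_I\sum_C\pi'_{I,X_I,C}\;g(C\mid R_{<I}).$$

For each outcome of Lemma 2.1, inequality (3) gives

$$\mathbb E[g(R)+n\ell(\pi)]=\sum_I\Big(1+\frac{nr_I}{r'_I}\Big)w_I\le\frac{\alpha}{1-1/\alpha}\,\mathbb Eg(S)\le(\alpha+2)\,\mathbb Eg(S).$$

By submodularity, the kept part of $O$ has value at most $g(R)+n\ell(\pi^*)$, and its expected value is at least $(1-1/K)g(O)$. Since $g(O)\le\mathrm{OPT}$,

$$g(O)-\mathrm{OPT}/K\le(\alpha+2)\,\mathbb Eg(S)+n\,\mathbb E\,\ell(\pi^*-\pi).\tag{4}$$

*Choosing the point.* We use online gradient ascent [19]. Consider a convex set of diameter $D$ and $M$ linear functions $\ell_s$ of norm at most $G$. That method chooses each point $\pi_s$ before seeing $\ell_s$, and guarantees $\sum_s\ell_s(\pi^*-\pi_s)\le DG\sqrt M$.

Run it on $\mathcal Q$, where $\ell_s$ comes from rounding the current point. Coordinates lie in $[0,1]$, and the coefficients of $\ell_s$ are at most $\max_Cf(C)\le\mathrm{OPT}$. So polynomially many rounds bring the average of the last term in (4) below $\mathrm{OPT}/K$. Return the best row seen. ∎

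**Theorem 3.5.** *For every fixed $n$, timeline selection with a monotone submodular objective has a randomized polynomial-time approximation with ratio*

$$1-\frac1{\mathrm e}-\frac{\ln n}{\mathrm e\,n}-O\Big(\frac1n\Big).$$

*Proof.* Apply Lemma 3.4 $n$ times, with $S_0$ the union of the rows found so far. We have $g(O)\ge\mathrm{OPT}-f(S_0)$. So each round multiplies the expected gap $(1-2/K)\mathrm{OPT}-f(S_0)$ by at most $1-1/(\alpha+2)$. The resulting ratio is at least $(1-2/K)(1-\mathrm e^{-n/(\alpha+2)})$. ∎

## 4. Limits of Event Selection

We derive both hardness results from one reduction. It turns a finite probabilistic example, which we call a template, into a hard instance.

### 4.1 Templates

Fix integers $q\ge2$ and $L$. A *template* consists of a rule and a random pattern.

- A *rule* is a set of nonempty words over $\mathbb Z_q$ of length at most $L$, such that every word has at most $n$ prefixes in the set.
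- A *pattern* is a rooted tree of depth at most $L$ in which some leaves are *probes*. Each probe has a *test*. This is a predicate on marks in $\mathbb Z_q$ of nodes that are not on the path from the root to the probe. The pattern is drawn from a finite distribution with rational probabilities.

When the non-root nodes carry symbols, the *word* of a node is the sequence of symbols on the path to it.

Give the nodes independent uniform marks, and let $p_w$ be the probability that probe $w$ passes its test. The *completeness* is the probability that some probe passes its test and has its word in the rule.

A *strategy* has a finite alphabet $\Omega$ of *letters*. It assigns a nonnegative integer $\mu$ to each nonempty word over $\Omega$ of length at most $L$, so that the sum over the prefixes of any word is at most $n$. Give the nodes independent uniform letters, and let $\mu_w$ be the number assigned to the word of $w$. The *value* of the strategy is

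$$1-\mathbb E\prod_{\text{probes }w}(1-\mu_wp_w)_+ .$$

**Lemma 4.1.** *Suppose a template has completeness $c$, and all strategies have value at most $s$. For every $\varepsilon\in(0,c-s)$ it is NP-hard to distinguish $\mathrm{OPT}\ge c$ from $\mathrm{OPT}\le s+\varepsilon$. This holds for coverage functions on events that are pairwise nested or disjoint.*

*Proof Sketch.* Section 8.2 has the full proof. We hide the marks behind the solution of a Label Cover instance. A satisfying labeling reveals them and lets a timeline follow the rule. If there is no good labeling, every selected event passes its test only by chance. ∎

### 4.2 One Row

**Theorem 4.2.** *For $n=1$ and every $\varepsilon>0$, it is NP-hard to approximate timeline selection with a coverage objective within $1/2+\varepsilon$.*

*Proof.* Fix a large $m$, let $q$ be much larger, and put $L=q^2$. The rule consists of the words whose last mark is their only $0$.

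The pattern has a *spine* $s_0,s_1,\dots,s_L$ starting at the root. At each level $\ell\ge1$, independently with probability $1/m$, there is a *burst* of $q^2$ probes, attached as further children of $s_{\ell-1}$. Suppose the $i$-th burst is at level $\ell$. Each of its probes tests two conditions:

- no earlier probe of this burst has mark $0$;
- some $s_{\ell'}$ with $\ell'\ge\ell$ and $\lceil\ell'/(m+1)\rceil=i$ has mark $0$.

Over one burst, $\sum_wp_w\le\frac{m+1}q\sum_{a\ge0}(1-1/q)^a=m+1$.

*Completeness.* Let $\ell^*$ be the level of the first $0$ on the spine. As $q\to\infty$, this level exists with probability tending to $1$, and it tends to infinity in probability. By the law of large numbers there are $(1+o(1))\ell^*/m$ bursts up to level $\ell^*$. So with probability $1-o(1)$, burst number $\lceil\ell^*/(m+1)\rceil$ occurs by that level and has a probe with mark $0$. The first such probe passes its test, and its word is in the rule.

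*Strategies.* Here $\mu\in\{0,1\}$. Call a node *selected* if its word has $\mu=1$, and let each selected probe succeed independently with probability $p_w$. The value is the probability that some probe succeeds.

Reveal the pattern and the letters level by level. Suppose that before level $\ell$ no probe has succeeded and no spine node is selected. Let $\beta$ be the fraction of one-letter extensions of the word of $s_{\ell-1}$ that have $\mu=1$. The conditional probability $a$ of a success at level $\ell$ satisfies

$$a\le\frac1m\qquad\text{and}\qquad a\le\frac{m+1}m\,\beta .$$

Independently, $s_\ell$ is selected with probability $\beta$, and then no later probe can be selected. So failure becomes certain at this level with probability $(1-a)\beta\ge\frac{m-1}{m+1}a$. Summing over levels gives $\Pr[\text{failure}]\ge\frac{m-1}{m+1}\Pr[\text{success}]$. The value is thus at most $\frac12+\frac1{2m}$, and Lemma 4.1 applies. ∎

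### 4.3 Many Rows

**Theorem 4.3.** *There is a constant $c_0>0$ such that, for every sufficiently large fixed $n$, it is NP-hard to approximate timeline selection with a coverage objective within $1-1/\mathrm e-c_0\ln n/n$.*

*Proof Sketch.* Section 8.3 has the full proof. In our template, a strategy of value near $1-1/\mathrm e$ must select events at a steady rate along a random chain of nested intervals. It must also end with close to $n$ events and never more. Correcting the accumulated noise when $\tau$ levels remain costs $\Omega(1/\tau)$, and these costs sum to $\Omega(\log n)$. ∎

## 5. Related Work

The problem and the coverage objective come from Althoff et al. [1]. The closest algorithms are Feldman's $1/4$-approximation for interval graphs [13] and the deterministic $1/4$-approximation of Chekuri and Quanrud [8]. Both handle all monotone submodular functions. Feldman's algorithm uses contention resolution [9]. For large $n$, the usual scaling and independent rounding in that framework loses a term of order $n^{-1/2}$, up to logarithms.

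When every event mentions one topic, the problem is job interval selection. Bar-Noy et al. [6] obtain ratio $1/2$ with weights, and Chuzhoy et al. [10] obtain $1-1/\mathrm e-\varepsilon$ without weights. Armbruster et al. [2] reach $3/4-\varepsilon$ for unweighted jobs with time windows. Configurations of bounded size are central to [2, 10].

Several of our tools are standard. Deleting layers is Baker's technique [4]. The sets $\mathcal K_t$ are a lift-and-project relaxation [5], and the credits resemble the flows in the group Steiner relaxation [14]. Bounding OPT by marginal values with respect to an infeasible set appears in [8]. Combining linear upper bounds with online learning appears in [17]. Our reduction uses decoding by low-degree influences [15] and dummy questions [12]. The harmonic sum behind Theorem 4.3 parallels the logarithmic regret of online knapsack and multisecretary problems [7, 16].

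## 6. Future Work

**General objectives on one row.** Theorem 3.3 analyzes one topic at a time. We do not know whether ratio $1/2$ is achievable for every monotone submodular function on arbitrary intervals.

**Small displays.** We have not determined the exact threshold for any individual $n\ge2$.

**Running time.** Our polynomials have very large degrees, which depend on $\varepsilon$ or $n$. Interactive zooming needs much faster methods.

## 7. Conclusions

When events have durations, the approximation threshold for a one-row timeline with a coverage objective is exactly $1/2$. With $n$ rows it approaches $1-1/\mathrm e$ at rate $\Theta(\log n/n)$, for coverage and for general monotone submodular objectives alike.

## 8. Appendix

### 8.1 Proof of Lemma 3.2

Fix a topic and drop it from the notation. Fix the outcome of Lemma 2.1. All constants in $O(\cdot)$ are absolute.

Let $I$ be a cell on which Fill is called, so $I$ is the root or is light. By Lemma 2.1(b), the kept events entering $I$ have mass at most $2P(I)/K$. For an event $e$ inside $I$, let $P(I,e)$ be $1$ minus the mass of the kept events that overlap $e$ and are not inside $I$. With $\sigma=1-2/K$,

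$$\sigma P(I)\le P(I,e)\le P(I).$$

**Invariant.** *For every set $A$ of kept events inside $I$,*

$$\Pr[\text{Fill}(I)\cap A=\emptyset]\le\exp\Big(-T\sum_{e\in A}\bar u_e\Big),\qquad\text{where }\bar u_e=\frac{\sigma z_e}{P(I,e)}.$$

*The invariant implies the lemma.* At the root, $P(I,e)=1$. For any $A\subseteq E$, let $s\le1$ be its credit and $s'$ the credit of its deleted events. Then $\mathbb E\,\mathrm e^{T\sigma s'}\le1+\mathbb Es'=1+s/K$. So the output misses $A$ with probability at most $\mathrm e^{-(T\sigma-1/K)s}\le\mathrm e^{-(T-3/K)s}$.

We prove the invariant by induction from the leaves.

**Notation.** Expectations are over $C\sim\pi_I$. For $e\in A$ put $u^C_e=\sigma P(I)z^C_e/P(I,e)$. Then $u_e^C\le z^C_e$, and $\mathbb Eu^C_e=\bar u_e$ by (2). Let $B=A\setminus E_I$, and for $e\in B$ let $\delta_e=\Pr[e\text{ overlaps }C]$. Define

$$c_C=\sum_{e\in A\cap E_I}u^C_e,\qquad Z=\sum_{e\in B}\bar u_e,\qquad\kappa=\sum_{e\in B}\delta_e\bar u_e .$$

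Since $b^C$ is a profile that agrees with $C$ on $E_I$, three facts hold:

- $c_C+\sum_{e\in B}u^C_e\le1$;
- $c_C=0$ if $C\cap A=\emptyset$;
- $u^C_e=0$ if $e\in B$ overlaps $C$.

We must bound the failure probability by $\exp(-TZ-T\,\mathbb Ec_C)$.

**The exchange.** Let $a(C,C')\in[0,1]$ be the sum of $u^{C'}_e$ over the events $e\in B$ that overlap $C$. With $C'$ an independent copy of $C$, we have $\mathbb Ea(C,C')=\kappa$. Define

$$y_C=\mathbb E_{C'}\big[a(C,C')-a(C',C)\big]=\sum_{e\in B\text{ overlapping }C}\bar u_e-\sum_{e\in B}\delta_eu^C_e .$$

Then $|y_C|\le1$, $\mathbb Ey_C=0$ and $\mathbb E|y_C|\le2\kappa$. By symmetry, $\mathbb E(y_C-y_{C'})_+^2=\mathbb Ey_C^2$. Cauchy–Schwarz and $a^2\le a$ give

$$\mathbb Ey_C^2=\mathbb E\big[a(C,C')(y_C-y_{C'})\big]\le\sqrt{\kappa\;\mathbb Ey_C^2},$$

so $\mathbb Ey_C^2\le\kappa$. For $|y|\le1$ we have $\mathrm e^{Ty}\le1+Ty+(\mathrm e^T-1-T)y^2$. Therefore

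$$\mathbb E\,\mathrm e^{Ty_C}\le1+(\mathrm e^T-1-T)\kappa.\tag{5}$$

**The children.** Let $e\in B$ lie inside the child $J$. We claim that $|\delta_e-d_J|\le2/K$. Let $\nu$ be the probability that an event of $C$ contains $J$. Note that $x_d=P(I)\Pr[d\in C]$ for $d\in E_I$.

A kept event that contains $J$ but not $I$ either lies in $E_I$ or enters $I$. Hence $0\le d_J-\nu\le2/K$. An event of $C$ that overlaps $e$ either contains $J$ or enters $J$. Hence $0\le\delta_e-\nu\le1/K$. This proves the claim.

Call $e$ light or heavy according to $J$. Light events have $\delta_e\le2\eta$. Heavy events have $\delta_e\ge\eta/2$, and so $d_J\ge(1-4\eta^2)\delta_e$.

Given the coin and $C$, the recursive calls are independent. Call $e\in B$ *free* if it does not overlap $C$. We claim that the calls miss all free events with probability at most $\exp(-T\sum_{e\text{ free}}v_e)$, where

$$v_e=\begin{cases}\bar u_e/(1-\delta_e)&e\text{ light},\\(1-5\eta^2)(\bar u_e+\delta_eu^C_e)&e\text{ heavy, on heads},\\(1-9\eta^2)\,\bar u_e(1+\delta_e+\delta_e^2)&e\text{ heavy, on tails}.\end{cases}$$

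The first case is the induction hypothesis, since $P(J,e)\le P(I,e)-\delta_eP(I)\le(1-\delta_e)P(I,e)$. The other two use the rate $T'\ge(1-\eta^2)T$. The credit of $e$ in $b'$ is at least $\bar u_e+d_Ju^C_e$ on heads, and at least $\bar u_e(1+d_J+d_J^2)$ on tails.

**Case 1: tails.** All of $B$ is free. Since $Z\le1$, Cauchy–Schwarz gives $\sum_{e\in B}\bar u_e\delta_e^2\ge\kappa^2$. Heavy events satisfy $\eta^2\le2\eta\delta_e$. So $\sum_ev_e\ge Z+\kappa+\kappa^2-O(\eta\kappa)$.

On $[0,\ln2]$ we have $-\ln(1-s)\le s+1.1s^2$. With $s=T\kappa$, this gives $\mathrm e^{-T(\kappa+\kappa^2)}\le1-T\kappa$. The failure probability is therefore at most

$$\mathrm e^{-TZ}\big(1-T\kappa+O(\eta\kappa)\big).\tag{6}$$

**Case 2: heads.** Here $\sum_{e\text{ free}}v_e\ge Z-y_C-\Delta_C$, where

$$\Delta_C=\sum_{e\text{ light}}\delta_e\Big(u^C_e-\frac{\mathbf 1[e\text{ free}]}{1-\delta_e}\,\bar u_e\Big)+5\eta^2\sum_{e\text{ heavy}}(\bar u_e+u^C_e).$$

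The first sum has mean zero. Thus $|\Delta_C|=O(\eta)$, $\mathbb E|\Delta_C|=O(\kappa)$ and $\mathbb E\Delta_C=O(\eta\kappa)$.

Given $C$, the failure probability is at most

$$\mathrm e^{-TZ}\big(\mathrm e^{T(y_C+\Delta_C)}-(1-O(\eta))\,c_C\big).$$

If $C\cap A=\emptyset$, this holds because $c_C=0$. Otherwise the failure probability is zero, and the bound is nonnegative because $\mathrm e^{Ty_C}\ge1-\sum_{e\in B}u^C_e\ge c_C$.

Now use $\mathrm e^{T(y+\Delta)}=\mathrm e^{Ty}+T\Delta+O(|y||\Delta|+\Delta^2)$ together with (5). Averaged over $C$, the failure probability is at most

$$\mathrm e^{-TZ}\big(1+(\mathrm e^T-1-T)\kappa+O(\eta\kappa)-(1-O(\eta))\,\mathbb Ec_C\big).\tag{7}$$

**Combining the cases.** Weighting (6) by $1-h$ and (7) by $h$ gives the bound

$$\mathrm e^{-TZ}\Big(1+\big(h(\mathrm e^T-1)-T+O(\eta)\big)\kappa-\big(h-O(\eta)\big)\mathbb Ec_C\Big).$$

The function $h(\mathrm e^T-1)-T$ is strictly convex and vanishes at $0$ and at $h=\ln2$. On $[1/8,h-\varepsilon]$ it is therefore below a negative constant that depends only on $\varepsilon$. For small $\eta$ the bound is at most $\mathrm e^{-TZ}(1-T\,\mathbb Ec_C)$, which proves the invariant. ∎

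### 8.2 Proof of Lemma 4.1

A Label Cover instance has a biregular bipartite graph on $U\cup V$, label sets $\Sigma_U$ and $\Sigma_V$, and a map $\varphi_{vu}:\Sigma_V\to\Sigma_U$ for each edge. A labeling satisfies an edge if this map sends the label of $v$ to the label of $u$.

We use the following result [3, 11, 18]. For every $\gamma>0$, with label sets of constant size, it is NP-hard to distinguish fully satisfiable instances from those in which every labeling satisfies at most a $\gamma$ fraction of the edges. The latter bound also applies to two players who are given $u$ and $v$ and may use shared and private randomness.

**Events.** Number the non-root nodes of each pattern from $[D]$, and let $M$ be a large constant. A letter is a triple $(u,\omega,\mathbf v)$. It consists of a vertex $u\in U$, a *table* $\omega:\Sigma_U\to\mathbb Z_q$, and an array $\mathbf v\in V^{D\times M}$.

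Assign nested intervals to the nonempty words of at most $L$ letters, so that two intervals overlap exactly when one word is a prefix of the other. An event is such a word together with an array $\mathbf a\in\Sigma_V^{D\times M}$, and it occupies the interval of its word. Counting the events of a timeline at each word gives a strategy $\mu$.

**Topics.** A topic is an outcome of the following experiment, and its weight is its probability.

1. Draw a pattern, and give each non-root node $i$ an independent uniform letter $(u_i,\omega_i,\mathbf v_i)$.
2. For each probe $w$ and each node $i$ read by its test, choose $m\in[M]$ uniformly. Overwrite $\mathbf v_w(i,m)$ with a uniform neighbor $v$ of $u_i$.

An event whose word is that of $w$ *claims* the mark $\omega_i(\varphi_{vu_i}(\mathbf a(i,m)))$ for node $i$. It mentions the topic if its claims pass the test of $w$. The instance has polynomial size.

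**Satisfiable instances.** Fix a satisfying labeling. Define the mark of a letter as the value of its table at the label of its vertex. For every word whose marks form a word of the rule, select the event whose array holds the labels of the vertices in the last letter's array. This is a timeline. The marks of the pattern's nodes are independent and uniform, and all claims are true. So the timeline has value at least $c$.

**Instances of value at most $\gamma$.** Fix a timeline. Say that a probe *fails* if no selected event with its word passes its test. We modify the experiment in two steps, each treating one pair $(w,i)$ at a time. Because $w$ is a leaf, its array $\mathbf v_w$ is not part of any other node's word. Also, node $i$ is not on the path to $w$.

*Step 1: replace $\omega_i$, in the test of $w$ only, by a fresh uniform table.* Let $F$ indicate that $w$ fails, and let $G$ indicate that all other probes fail. Fix all randomness except $\omega_i$ and its replacement. The probability that all probes fail changes by $|\mathrm{Cov}(F,G)|$, where both are viewed as functions of $\omega_i$.

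The function $F$ depends only on the set $\Lambda\subseteq\Sigma_U$ of projected labels that the selected events at $w$ supply for $i$. This set has at most $n$ elements and does not depend on $\omega_i$.

Write $G=\sum_{S\subseteq\Sigma_U}G_S$ in its orthogonal (Efron–Stein) decomposition. For a threshold $\xi>0$, let

$$\Lambda'=\Big\{a\in\Sigma_U:\sum_{S\ni a,\ |S|\le n}\|G_S\|_2^2>\xi\Big\}.$$

Then $|\Lambda'|\le n/\xi$. If $\Lambda\cap\Lambda'=\emptyset$, then

$$\mathrm{Cov}(F,G)^2\le\sum_{\emptyset\ne S\subseteq\Lambda}\|G_S\|_2^2\le n\xi .$$

The pair $(u_i,v)$ is a uniform edge. Let two players share all randomness except $u_i$ and the neighbors drawn for it. The player given $v$ can compute the word of $w$, and hence the at most $n$ labels that project to $\Lambda$. The player given $u_i$ can draw its other neighbors privately and compute $\Lambda'$. If both answer with a random label from their lists, we get $\Pr[\Lambda\cap\Lambda'\ne\emptyset]\le n^2\gamma/\xi$.

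So each replacement changes the probability by at most $\sqrt{n\xi}+n^2\gamma/\xi$. After all replacements, the probes are independent given everything but the fresh tables, and each selected event at $w$ passes with probability $p_w$. By a union bound at each probe, all probes fail with probability at least $\mathbb E\prod_w(1-\mu_wp_w)_+$.

*Step 2: undo the overwriting for $(w,i)$ in this last expression.* Fix all randomness except $u_i$, the neighbors drawn for it, and the row $(v_1,\dots,v_M)=\mathbf v_w(i,\cdot)$. The factor $F=(1-\mu_wp_w)_+$ is a function of this row. Let $G(u_i)\in[0,1]$ be the product of the other factors, averaged over the other neighbors of $u_i$. Let $\tilde G(v)$ be the mean of $G$ over the neighbors of $v$.

By biregularity, the row is uniform and independent of the overwritten position. Hence

$$\mathbb E[FG]=\mathbb E\Big[F(v_1,\dots,v_M)\cdot\frac1M\sum_{m}\tilde G(v_m)\Big].$$

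The average has mean $\mathbb EG$ and variance at most $1/M$. So the right side is within $M^{-1/2}$ of $\mathbb EF\,\mathbb EG$, which is the value without the overwriting.

After both steps, all letters are independent and uniform. The timeline therefore has value at most

$$s+D^2\big(\sqrt{n\xi}+n^2\gamma/\xi+M^{-1/2}\big).$$

Choose $M$ large, $\xi$ small, and then $\gamma$ small. ∎

### 8.3 Proof of Theorem 4.3

**The rule.** Let $q=2$ and $L=4n$. Inductively, a word of length $\ell-1$ is *open* if fewer than $\lceil\ell/4\rceil$ of its prefixes are in the rule. The rule consists of the open words extended by the mark $0$. No word has more than $n$ prefixes in the rule.

Let $\rho_\ell$ be the probability that a uniform word of length $\ell$ is in the rule. A uniform word of length $\ell-1$ is then open with probability $2\rho_\ell$. It is open whenever it has no $0$ in the current block of four levels. So $1/16\le\rho_\ell\le1/2$.

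Put $R=\sum_\ell\rho_\ell\le n$. After $i$ blocks, let $D_i$ be $i$ minus the number of prefixes in the rule. Then $D_i=(D_{i-1}+1-\mathrm{Bin}(4,\frac12))_+$. By induction, $\mathbb E2^{D_i}\le1+\frac{81}{128}\mathbb E2^{D_{i-1}}\le3$. Hence $R=n-\mathbb ED_n\ge n-2$.

**The pattern.** Let $W$ be a power of two that is large in terms of $n$. Choose a level $\ell$ with probability $\rho_\ell/R$. Attach to the root $W$ paths of length $\ell-1$, and attach $W$ probes to the end of each path. Add $\log_2W$ further leaves, whose marks encode a uniform starting position in $\mathbb Z_W$. A probe tests two conditions:

- no earlier path has an open word;
- no probe that precedes it on its own path has mark $0$, in the cyclic order from the starting position.

Consider the first open path and its first probe with mark $0$. This probe passes its test, and its word is in the rule. So the completeness tends to $1$ as $W\to\infty$. A probe on path $i$ has $p_w\le2(1-2\rho_\ell)^{i-1}/W$.

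**The value of a strategy.** Read a uniform word of length $L$ one letter at a time. Let $\mu_\ell$ be the number assigned to its prefix of length $\ell$, and let $\beta_\ell$ be the expectation of $\mu_\ell$ given the first $\ell-1$ letters. Define

$$y_\ell=\beta_\ell-\rho_\ell,\qquad Q=n-\sum_\ell\mu_\ell\ge0 .$$

Fix the level of the pattern and drop the index $\ell$. The paths carry independent copies $\beta^{(i)}\le n$ of $\beta$. Given the paths, the letters of the probes are independent. So one minus the value at this level is at least

$$\mathbb E\prod_{i=1}^W\Big(1-\frac{2\beta^{(i)}(1-2\rho)^{i-1}}W\Big)^W\ \ge\ \mathbb E\exp\Big(-2\beta-\frac{1-2\rho}\rho\,\mathbb E\beta\Big)-o(1).$$

Here we applied Jensen's inequality to the paths $i\ge2$. The error tends to $0$ as $W\to\infty$, uniformly over strategies.

The exponent equals $-1-Y$, where $Y=2y+(1-2\rho)\,\mathbb Ey/\rho$. Note that $\mathbb EY=\mathbb Ey/\rho$. So $y=\frac12(Y-(1-2\rho)\mathbb EY)$, and $|y|\le\max(|Y|,|\mathbb EY|)$.

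Let $\psi(s)=\mathrm e^{-s}-1+s$ and $\phi(s)=\min(s^2,|s|)$. Then $\phi\le3\psi$ and $\psi$ is convex. Thus

$$\mathbb E\phi(y)\le\mathbb E\phi(Y)+\phi(\mathbb EY)\le6\,\mathbb E\psi(Y).$$

Now write $\mathrm e^{-Y}=1-Y+\psi(Y)$ and average over the level. Use $\rho_\ell\ge1/16$ and $\sum_\ell\mathbb Ey_\ell=n-R-\mathbb EQ\le2-\mathbb EQ$. This gives

$$\text{value}\le1-\frac1{\mathrm e}-\frac1{\mathrm eR}\Big(\mathbb EQ-2+\frac1{96}\sum_\ell\mathbb E\phi(y_\ell)\Big)+o(1).\tag{8}$$

**The harmonic sum.** It remains to show that the bracket in (8) is $\Omega(\log n)$. Let $\tau_\ell=L-\ell+1$ and $H=\sum_\ell1/\tau_\ell\ge\ln n$. Let

$$\zeta_\ell=\mathbf 1[\mu_\ell\ge1]-\Pr[\mu_\ell\ge1\mid\text{first }\ell-1\text{ letters}].$$

Define a martingale by $\theta_1=0$ and $\theta_{\ell+1}=\theta_\ell+\chi_\ell\zeta_\ell/\tau_\ell$, where $\chi_\ell=\mathbf 1[|\theta_\ell|\le2]$. It is bounded by $3$ in absolute value. For $\ell\le L$,

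$$\mathbb E\theta_\ell^2\le\frac14\sum_{i<\ell}\tau_i^{-2}\le\frac1{4\tau_\ell},$$

so $\Pr[\chi_\ell=1]\ge15/16$.

Given the first $\ell-1$ letters, the expectation of $\zeta_\ell\mu_\ell$ is at least $\beta_\ell(1-\beta_\ell)_+$. This function of $\beta_\ell$ is 1-Lipschitz, so it is at least $15/256-|y_\ell|$. Hence $\mathbb E[\chi_\ell\zeta_\ell\mu_\ell]\ge1/20-\mathbb E|y_\ell|$.

Since $\theta$ is a martingale with mean zero,

$$\mathbb E[\theta_{L+1}\mu_\ell]=\mathbb E[\theta_\ell y_\ell]+\mathbb E[\chi_\ell\zeta_\ell\mu_\ell]/\tau_\ell .$$

The left sides sum to $-\mathbb E[\theta_{L+1}Q]\le3\,\mathbb EQ$. With $t_\ell=|\theta_\ell|+1/\tau_\ell$, we obtain

$$H/20\le3\,\mathbb EQ+\sum_\ell\mathbb E\big[t_\ell|y_\ell|\big].$$

Because $t_\ell\le4$, we have $t_\ell|y_\ell|\le100\,\phi(y_\ell)+t_\ell^2/100$. Also $\mathbb Et_\ell^2\le2.5/\tau_\ell$. Therefore

$$H/40\le3\,\mathbb EQ+100\sum_\ell\mathbb E\phi(y_\ell).$$

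So for large $n$ the bracket in (8) is $\Omega(\log n)$. Since $R\le n$, every strategy has value at most $1-1/\mathrm e-\Omega(\log n/n)$ once $W$ is large. Lemma 4.1 completes the proof. ∎
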